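# Minimax Identification Tests for Kernel Instrument Spaces in Linear IV Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting an instrument space for kernel maximum moment restriction (KMMR) requires a test of whether a candidate space identifies the parameters. Zhang, Muandet, Schölkopf and Imaizumi base their test on the smallest eigenvalue $\mu$ of a kernel moment matrix, and report that it struggles with many parameters. We determine how far it can be improved. Consider an instrumental variable model that is linear in $c$ parameters and has conditional second moments bounded by a known $\sigma^2$. Let the kernel be bounded by $\kappa$ and have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For sample sizes $n\ge(\kappa/\lambda_c)^2$, the smallest $\mu$ that can be uniformly distinguished from zero is

$$\frac{\sigma^2}{n}\Big\{\sum_{j\le c}\lambda_j+\Big(c\sum_{j>c}\lambda_j^2\Big)^{1/2}\Big\},$$

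up to constants that depend only on the error probability. The lower bound applies to every test. It is attained by a polynomial-time test built from a regularized square root of the kernel. Under the same conditions, this threshold also decides whether identification-robust confidence sets can shrink. An example shows that comparing the smallest empirical eigenvalue with any non-random critical value can lose a factor of order $\sqrt c$.

## 1 Introduction

Instrumental variable (IV) models identify a parameter through a conditional moment restriction. KMMR converts this restriction into a quadratic risk by taking the unit ball of a reproducing kernel Hilbert space (RKHS) as its set of instruments. If the model is linear in its parameters, the space identifies them exactly when the Hessian of this risk has full rank.

Zhang et al. [23] propose to select the *least identifiable instrument space* (LIIS), the simplest candidate that identifies the parameters. Their procedure has two parts. An identification test criterion (ITC) examines the smallest eigenvalue of the empirical Hessian, and an effective dimension ranks the candidates that pass. Their analysis concerns fixed alternatives. In their experiments, the ITC needs more data as parameters are added, and with neural networks it often passes no candidate at all.

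This leaves open how much of the difficulty belongs to the ITC and how much to the testing problem. For one regressor and equally weighted instruments, the strength needed for inference is known [20]. In KMMR, the instruments have arbitrary weights, and the weak direction of the parameter space is unknown.

**Our contributions.** We answer the question for models linear in $c$ parameters, with a bounded kernel and a known bound on conditional second moments. The answer is a single functional $\Psi_c$ of the kernel spectrum, which we call the *identification cost*.

**(a)** When $n\ge(\kappa/\lambda_c)^2$, no test can uniformly detect identifiability below a constant multiple of $\sigma^2\Psi_c/n$ (Theorem 1). No decay condition is imposed on the spectrum.

**(b)** A new test attains this bound in the same range of $n$ (Theorem 2). It is valid at every sample size and every deficient rank, and it allows heteroskedastic errors with only two moments. It also gives a confidence set that shrinks as soon as uniform shrinkage is possible (Theorem 3).

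**(c)** The ITC can need a strength of order $n^{-1/2}$, where $n^{-1}$ suffices (Proposition 1). Replacing its critical value by any non-random one can still lose a factor of order $\sqrt c$ (Theorem 4).

The result also links the two parts of the procedure in [23]. As $c$ grows from one to infinity, the identification cost grows by the effective dimension used there, up to a factor $\sqrt2$.

## 2 Preliminaries

We write $|\cdot|$ for vector norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Tests and confidence sets may be randomized.

### 2.1 Conditional moment restriction (CMR)

We observe $n$ independent copies of $(Z,G,Y)$. Here $Z$ is the instrument, $G\in\mathbb R^c$ is a vector of possibly endogenous features, and $Y\in\mathbb R$ is the outcome. The residual is $\varphi_\theta=Y-\theta^\top G$.

**Assumption 1 (Second moments).** For some $\theta\in\mathbb R^c$, the vector $\bar G=(G,\varphi_\theta)$ satisfies

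$$\mathbb E[\varphi_\theta\mid Z]=0,\qquad \mathbb E[\bar G\bar G^\top\mid Z]\preceq\sigma^2I_{c+1}\quad\text{almost surely}.$$

The bound $\sigma^2$ is known. We call every such $\theta$ a *true parameter*; it need not be unique. Let $\mathcal P$ be the set of laws satisfying Assumption 1, and $\mathcal P(P_Z)$ the subset with marginal $P_Z$. A confidence set is *honest* on a class if, under every law in the class, it covers each true parameter with probability at least $1-\alpha$.

### 2.2 Kernel maximum moment restriction (KMMR)

**Assumption 2 (Bounded kernel).** The kernel $k$ is measurable, its RKHS $\mathcal H$ is separable, and $k(z,z)\le\kappa$ for all $z$.

Put $k_z=k(z,\cdot)$ and $\Sigma=\mathbb E[k_Z\otimes k_Z]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. The eigenfunctions $\phi_j$ with $\lambda_j>0$ are normalized in $L^2(P_Z)$. Bessel's inequality gives $\sum_j\lambda_j\phi_j(z)^2\le\kappa$ for every $z$.

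The KMMR risk is $|\mathbb E[\varphi_\theta k_Z]|^2$. Half its Hessian is

$$F=\mathbb E[G\,k(Z,Z')\,G'^\top]=B^*B=\sum_j\lambda_j\pi_j\pi_j^\top ,$$

where $(Z',G')$ is an independent copy, $Bv=\mathbb E[k_ZG^\top v]$ and $\pi_j=\mathbb E[\phi_j(Z)G]$. The *identification strength* $\mu$ is the smallest eigenvalue of $F$. The space $\mathcal H$ is identifiable exactly when $\mu>0$. Taking a unit vector orthogonal to $\pi_1,\dots,\pi_{c-1}$ and applying Bessel's inequality shows that

$$\mu\le\sigma^2\lambda_c. \tag{1}$$

## 3 Identification cost of an instrument space

**Definition 1 (Identification cost).** The identification cost of $\mathcal H$ for $c$ parameters is

$$\Psi_c=\Psi_c(\Sigma)=\sum_{j\le c}\lambda_j+\Big(c\sum_{j>c}\lambda_j^2\Big)^{1/2}.$$

**Theorem 1 (Lower bound).** *For each $\gamma\in(0,1)$ there is $a_\gamma>0$, depending only on $\gamma$, with the following property. Suppose that Assumption 2 holds, $\lambda_c>0$ and $n\ge(\kappa/\lambda_c)^2$. Put $\rho=a_\gamma\sigma^2\Psi_c/n$.*

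*(i) Every test of $\mu=0$ with level $\alpha$ on $\mathcal P(P_Z)$ has power at most $\alpha+\gamma$ under some law in $\mathcal P(P_Z)$ with $\mu\ge\rho$.*

*(ii) Every confidence set that is honest on $\mathcal P(P_Z)$ has diameter at least $2$ with probability at least $1-2\alpha-\gamma$, under some law in $\mathcal P(P_Z)$ with $\mu\ge\rho$.*

The two terms of $\Psi_c$ come from different constructions. For the first, we fix one identified law and make it unidentified by a random rank-one change of its first stage. For the second, we spread the first stage randomly over the remaining eigenfunctions and erase a random parameter direction. Both use homoskedastic Gaussian noise.

Some condition on $n$ is unavoidable, since by (1) the alternative is empty when $n<a_\gamma\Psi_c/\lambda_c$.

**Relation to the effective dimension.** The Cauchy–Schwarz inequality and the bound $c\sum_{j>c}\lambda_j^2\le(\sum_{j\le c}\lambda_j)(\sum_{j>c}\lambda_j)$ give

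$$\|\Sigma\|_2\le\Psi_c\le\min\big\{\sqrt{2c}\,\|\Sigma\|_2,\ \tfrac32\operatorname{tr}\Sigma\big\},\qquad \lim_{c\to\infty}\Psi_c=\operatorname{tr}\Sigma .$$

The effective dimension in [23] is $\mathrm E_k=\operatorname{tr}\Sigma/\|\Sigma\|_2$. Hence $\lim_c\Psi_c/\Psi_1$ lies between $\mathrm E_k/\sqrt2$ and $\mathrm E_k$.

## 4 Square-root identification criterion (SRIC)

To attain the lower bound, we change both the kernel and the statistic. Fix $\alpha\in(0,1)$ and put

$$t=2\cdot10^4/\alpha,\qquad \Delta=2\kappa/\sqrt{\alpha n},\qquad m=n/8 .$$

### 4.1 Test of identifiability

**Square-root kernel.** Let $\hat\Sigma$ be the average of $k_{Z_i}\otimes k_{Z_i}$ over a pilot sample, consisting of the first $\lceil n/2\rceil$ observations. Define

$$\hat\Psi=\Psi_c(\hat\Sigma)+\sqrt c\,\Delta,\qquad \tau=\hat\Psi/c,\qquad \tilde k(z,z')=\langle k_z,(\hat\Sigma+\tau I)^{-1/2}k_{z'}\rangle .$$

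This kernel is computed from an eigendecomposition of the pilot Gram matrix.

**Test criterion.** Draw independent $N_1,N_2\sim\mathrm{Poisson}(m)$. Let $\mathcal I_1$ index the next $N_1$ observations and $\mathcal I_2$ the following $N_2$. Define

$$\hat M=\frac1{m^2}\sum_{i\in\mathcal I_1}\sum_{l\in\mathcal I_2}G_i\,\tilde k(Z_i,Z_l)\,G_l^\top,\qquad
\mathrm{SRIC}=\frac{n}{\sigma^2\,\hat\Psi^{1/2}\,\|\hat M^{-1}\|_2}.$$

We set $\mathrm{SRIC}=0$ if the observations run out or $\hat M$ is singular. We declare $\mathcal H$ identifiable when $\mathrm{SRIC}>t$. The procedure does not require knowledge of $P_Z$.

**Theorem 2 (Level and power of SRIC).** *Suppose that Assumptions 1 and 2 hold, and put*

$$\bar\rho=\frac{3t\sigma^2}{n}\Big(\Psi_c+5\kappa\sqrt{\frac{c}{\alpha n}}\Big).$$

*For all $n$ and $c$, the probability that $\mathrm{SRIC}>t$ is at most $\alpha$ if $\mu=0$, and at least $1-\alpha$ if $\mu\ge\bar\rho$.*

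If $n\ge(\kappa/\lambda_c)^2$, then $\kappa\sqrt{c/n}\le\sqrt c\,\lambda_c\le\Psi_c$. Theorem 2 and Theorem 1 with $\gamma<1-2\alpha$ therefore match.

**Corollary 1 (Minimax separation).** *Suppose that Assumption 2 holds, $\alpha<1/2$, $\lambda_c>0$ and $n\ge(\kappa/\lambda_c)^2$. Let $\rho^*$ be the infimum of those $\rho$ for which $\mu=0$ can be tested against $\mu\ge\rho$ on $\mathcal P(P_Z)$ with both errors at most $\alpha$. Then $\rho^*\asymp\sigma^2\Psi_c/n$, with constants depending only on $\alpha$.*

**Why a square root.** The following calculation motivates the construction. Suppose that the first stage lies in the span of $\phi_1,\dots,\phi_c$ and $F=\mu I$. If the weights $\lambda_j$ are replaced by $q_j$, Lemma 4 below controls the relative error of the inverse through

$$\frac{\sigma^2}{n\mu}\Big(\sum_jq_j^2\Big)^{1/2}\Big(\sum_{j\le c}\lambda_j^2/q_j^2\Big)^{1/2}.$$

On the leading eigenvalues, the Cauchy–Schwarz inequality favors $q_j\propto\sqrt{\lambda_j}$. The ridge $\tau$ keeps the small eigenvalues from adding too much noise.

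**Remark 1 (Selecting the LIIS).** List $N$ candidates in a known order of increasing complexity, and select the first that passes at level $\alpha/N$. By a union bound, this returns the LIIS with probability at least $1-\alpha$, provided that its strength is at least the corresponding $\bar\rho$.

### 4.2 Confidence sets

Define the split-sample estimator

$$\hat\theta=\hat M^{-1}\frac1{m^2}\sum_{i\in\mathcal I_1}\sum_{l\in\mathcal I_2}G_i\,\tilde k(Z_i,Z_l)\,Y_l .$$

If $\mathrm{SRIC}>t$, let $\hat\Theta$ be the closed ball with center $\hat\theta$ and radius $(t/\mathrm{SRIC})^{1/2}$. Otherwise let $\hat\Theta=\mathbb R^c$.

**Theorem 3 (Identification-robust confidence set).** *Under Assumption 2, $\hat\Theta$ is honest on $\mathcal P$ for all $n$ and $c$. Under any law in $\mathcal P$ with $\mu\ge\bar\rho$, its radius is at most $(\bar\rho/\mu)^{1/2}$ with probability at least $1-\alpha$.*

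Thus, for $n\ge(\kappa/\lambda_c)^2$, this bound on the radius tends to zero whenever $n\mu/(\sigma^2\Psi_c)\to\infty$. By Theorem 1(ii), no honest set is uniformly small when this ratio is a small constant.

## 5 Related work

Earlier work falls into three groups: (i) tests of rank, (ii) limits of inference with weak instruments, and (iii) minimax detection.

The first group includes Cragg and Donald [6], Robin and Smith [22], whose test underlies the ITC, and Chen and Fang [5], who allow every deficient rank under the null. These are asymptotic theories for matrices of fixed size. Jacod and Podolskij [16] test the rank of a volatility matrix through determinants of perturbed matrices.

In the second group, the closest result is that of Mikusheva and Sun [20], which builds on Chao and Swanson [4]. With one regressor and $p$ instruments, consistent inference is possible exactly when the concentration parameter is large relative to $\sqrt p$. This is the form that $\Psi_c$ takes for $c=1$ and a flat spectrum, although they allow larger $p$ relative to $n$ than our lower bound does. Han, Lane and Sokullu [13] obtain minimax estimation rates for weakly identified nonparametric IV models. Antoine and Lavergne [2] give asymptotically valid robust tests with a nonparametric first stage. The passage from near non-identification to large confidence sets, used in Theorem 1(ii), is due to Gleser and Hwang [10] and Dufour [9].

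In the third group, the case $c=1$ is a weighted signal detection problem of a classical kind [15, 18]. Gogolashvili [11] shows that a Hilbert–Schmidt scale is minimax for a scalar kernel discrepancy, and contrasts it with the trace scale. In our matrix problem, $\Psi_c$ moves from the first scale to the second as $c$ grows. Our lower bound uses the second moment method for random rank-one spikes, as in [21].

The upper bound also uses known tools. Sample splitting for IV estimation appears in [1], and spectral regularization of instruments and kernel tests in [3, 12]. Dereziński, Liang and Mahoney [7] showed that a Poisson sample size makes the minors of a sum of rank-one matrices unbiased. Dereziński and Mahoney [8] bound moments of determinants for subsampled positive semidefinite matrices. As a function of a sequence, $\Psi_c$ is Holmstedt's expression for the $K$-functional between $\ell^1$ and $\ell^2$ [14].

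To our knowledge, the separation rate for general $c$ and a general spectrum is new, as are the test that attains it and the dimension-free bounds of Lemma 4.

## 6 Examples

### 6.1 Identification costs of some spectra

The following orders come directly from Definition 1. In the first two rows, $c\le p$.

| Spectrum | Order of $\Psi_c$ |
|---|---|
| $\lambda_j=1$ for $j\le p$, zero afterwards | $\sqrt{cp}$ |
| $\lambda_j=1/j$ for $j\le p$, zero afterwards | $1+\log c$ |
| $\lambda_j=j^{-a}$ with fixed $a>1$ | $1$ |

### 6.2 Limits of the smallest eigenvalue

Let $\hat\mu$ be the smallest eigenvalue of $\hat F=n^{-2}\sum_{i,l}G_ik(Z_i,Z_l)G_l^\top$. The ITC compares $n\hat\mu^2/\hat\Lambda$ with a $\chi^2_1$ quantile. Here $\hat\Lambda$ is the empirical variance, over pairs $(i,l)$, of $\hat v^\top G_ik(Z_i,Z_l)G_l^\top\hat v$ for a unit eigenvector $\hat v$. The numerator and denominator may be computed on separate halves of the data.

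**Proposition 1 (Local power of the ITC).** *Fix $k$, $P_Z$ and $c$, with Assumption 2 and $\lambda_c>0$. For every positive sequence $\rho_n=o(n^{-1/2})$, there are laws in $\mathcal P(P_Z)$ with $\mu=\rho_n$ for large $n$, along which the power of the ITC tends to zero.*

One might try to repair this by changing the critical value, or by removing the bias of $\hat F$. The next example shows that a loss remains.

**Theorem 4 (Suboptimality of eigenvalue thresholds).** *Let $Z$ be uniform on $\{-1,1\}^c$, let $\sigma^2=3$, and let*

$$k(z,z')=z_1z_1'+c^{-1}\sum_{j=2}^cz_jz_j',$$

*so that $\Psi_c<2$. Define $\hat F$ with or without the terms $i=l$. Consider any tests $\{n\hat\mu>t_{n,c}\}$ with non-random critical values and level $\alpha\in(0,1)$ on $\mathcal P(P_Z)$. If $r_c\to\infty$ and $r_c=o(\sqrt c)$, there are laws in $\mathcal P(P_Z)$ with $\mu=r_c/n$ for large $n$, such that*

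$$\lim_{c\to\infty}\limsup_{n\to\infty}\mathbb P(n\hat\mu>t_{n,c})=0 .$$

By Theorem 2, the SRIC has power at least $1-\alpha$ against the same laws once $c$, and then $n$, is large.

## 7 Conclusions

For linear IV models with a bounded kernel and a known bound on conditional second moments, the strength needed to verify identifiability is of order $\sigma^2\Psi_c/n$ whenever $n\ge(\kappa/\lambda_c)^2$. Many parameters raise this threshold by at most a constant multiple of the effective dimension. Eigenvalue thresholds can need much more, while the SRIC attains it.

Our constants are conservative, and practical use would need a sharper calibration. We have not determined the rate for $n<(\kappa/\lambda_c)^2$, and our upper bound does not cover models that are nonlinear in their parameters.

# Appendix

## A Derivation process of SRIC

Dividing $(G,Y)$ by $\sigma$, we take $\sigma=1$. We extend the data to an infinite i.i.d. sequence, so that both Poisson samples always exist; Appendix B.7 accounts for this extension. Condition on the pilot sample, and put

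$$\psi(z)=(\hat\Sigma+\tau I)^{-1/4}k_z,\qquad Q=\mathbb E[\psi(Z)\otimes\psi(Z)],\qquad M=B^*(\hat\Sigma+\tau I)^{-1/2}B .$$

Then $\tilde k(z,z')=\langle\psi(z),\psi(z')\rangle$ and $\mathbb E\hat M=M$. The matrix $M$ is singular exactly when $F$ is.

**Lemma 1 (Square-root features).** *Suppose that $\|\hat\Sigma-\Sigma\|_2\le\Delta$. Then $\hat\Psi\le n\bar\rho/(3t)$ and $\|Q\|_2\le2\hat\Psi^{1/2}$. If $\mu>0$, then also $\|M^{-1}\|_2\le(2\hat\Psi)^{1/2}/\mu$.*

We analyze the inverse of $\hat M$ through its minors, which needs two moment bounds. Recall the inner product

$$\langle x_1\wedge\dots\wedge x_p,\ y_1\wedge\dots\wedge y_p\rangle=\det(\langle x_i,y_j\rangle).$$

**Lemma 2 (Alternating forms).** *Let $(Z_i,G_i)$, $i\le N$, be i.i.d., with $N\sim\mathrm{Poisson}(m)$ independent of them, $G_i\in\mathbb R^p$ and $\mathbb E[GG^\top\mid Z]\preceq I$. Fix $a_1,\dots,a_p$ in a Hilbert space containing $\mathcal H$, and put*

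$$\hat b_j=a_j+m^{-1}\sum_{i\le N}G_{ij}\psi(Z_i),\qquad b_j=\mathbb E\hat b_j .$$

*For $S\subset[p]$, let $b^S$ be the tuple $b$ with its entries in $S$ replaced by independent copies of $\psi(Z)/\sqrt m$. Every bounded alternating $p$-linear form $\Phi$ satisfies*

$$\mathbb E\Phi(\hat b)=\Phi(b),\qquad \mathbb E\Phi(\hat b)^2\le\sum_{S\subset[p]}\mathbb E\Phi(b^S)^2 .$$

**Lemma 3 (Mixed determinants).** *Let $u_1,\dots,u_c$ be orthonormal, and write $u_J=\bigwedge_{j\in J}u_j$. Let $w_i,w_i'$ be i.i.d. bounded vectors with second moment operator $Q_0$. Suppose that $|J|+s=|J'|+s'$, and put $d=s-|J'\setminus J|$. Then*

$$\mathbb E\langle u_J\wedge w_1\wedge\dots\wedge w_s,\ u_{J'}\wedge w_1'\wedge\dots\wedge w_{s'}'\rangle^2
\le s!\,s'!\,\frac{\|Q_0\|_2^{2d}}{d!}\prod_{j\in J\triangle J'}\langle u_j,Q_0u_j\rangle$$

*if $d\ge0$. If $d<0$, the left side is zero.*

Together these give concentration of the inverse, with no explicit dependence on $c$.

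**Lemma 4 (Concentration of the inverse).** *Let $\eta\ge0$ be such that $R=(M+\eta I)^{-1}$ exists. Put*

$$\delta=\frac{\|Q\|_2\|R\|_2}{m},\qquad D=\frac{\det(\hat M+\eta I)}{\det(M+\eta I)},\qquad A=\frac{\operatorname{adj}(\hat M+\eta I)}{\det(M+\eta I)}.$$

*(i) We have $\mathbb ED=1$ and $\mathbb EA=R$. If $\delta<1/2$, then*

$$\mathbb ED^2\le\frac1{1-2\delta},\qquad \mathbb E\|A\|_2^2\le\frac{\|R\|_2^2}{(1-2\delta)^2}.$$

*(ii) With probability at least $1-200\delta$, both $D\ge4/5$ and*

$$\|(\hat M+\eta I)^{-1}-R\|_2\le\tfrac12\|R\|_2. \tag{2}$$

*(iii) If $\eta=0$ and $\delta\le1/20$, every true parameter satisfies $\mathbb E[D^2|\hat\theta-\theta|^2;\,D\ne0]\le5\delta$.*

Under the null hypothesis, $M$ has no inverse. We then apply Lemma 4 with a ridge $\eta$ that is used only in the proof, and remove it by the following fact.

**Lemma 5 (Removing the ridge).** *If (2) holds and $\hat M$ is invertible, then $\|\hat M^{-1}\|_2\ge\|R\|_2/3$.*

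## B Proofs

### B.1 Proof of Theorem 1

By scaling, take $\sigma^2=3$. For a function $g$ with values in $\mathbb R^c$, let $P_g$ be the law under which $Z\sim P_Z$, $G\mid Z\sim\mathcal N(g(Z),I)$, and $Y\sim\mathcal N(0,1)$ is independent of $(Z,G)$.

If $|g|\le1$, then $P_g\in\mathcal P(P_Z)$, with true parameter $0$. If in addition $v^\top g\equiv0$ for a unit vector $v$, then $\mu=0$, and both $v$ and $-v$ are true parameters. Indeed, $\mathbb E[\varphi_{\pm v}\mid Z]=0$ and

$$\mathbb E[(a^\top G+b\varphi_{\pm v})^2\mid Z]=(a^\top g)^2+|a\mp bv|^2+b^2\le3(|a|^2+b^2).$$

We prove (i) using only null laws of this form. Under each of them, an honest set has diameter below $2$ with probability at most $2\alpha$. Applying the argument to this event proves (ii).

We use that a Rademacher sum $u$ satisfies

$$\mathbb Ee^{xu^2}\le(1-2x\,\mathbb Eu^2)^{-1/2}\quad\text{when }0\le2x\,\mathbb Eu^2<1, \tag{3}$$

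since its even moments are at most the Gaussian ones. Put $h=\sum_{j\le c}\lambda_j$, so that $c\lambda_c\le h\le\kappa$. Let $\epsilon\in(0,1/8)$ and $L\ge15$ be constants, chosen at the end.

**Case 1: $(c\sum_{j>c}\lambda_j^2)^{1/2}\le Lh$.** Put

$$\rho_1=\frac{\epsilon h}{n}\ge\frac{\epsilon\Psi_c}{(1+L)n},\qquad \Pi=\operatorname{diag}\big(\sqrt{\rho_1/\lambda_j}\big)_{j\le c},\qquad \phi=(\phi_1,\dots,\phi_c)^\top .$$

The alternative is $g=\Pi\phi$, for which $F=\rho_1I$. Since $|\phi|^2\le\kappa/\lambda_c$ and $n\ge(\kappa/\lambda_c)^2$,

$$\|\Pi\|^2\sup_z|\phi(z)|^2\le\rho_1\kappa/\lambda_c^2\le1. \tag{4}$$

Let $x$ have coordinates $\pm(\rho_1\lambda_j)^{1/4}h^{-1/2}$, with independent fair signs. Then $x^\top\Pi^{-1}x=1$. Hence $0\preceq xx^\top\preceq\Pi$, and $\Pi-xx^\top$ is singular. The null functions are $g_x=(\Pi-xx^\top)\phi$. By (4), $|g|\le1$ and $|g_x|\le1$.

For two copies $x,x'$, put $u=x^\top x'$ and

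$$W=(g_x-g)^\top(g_{x'}-g)(Z)=u\,(x^\top\phi(Z))(x'^\top\phi(Z)).$$

The Gaussian likelihood gives $\int dP_{g_x}dP_{g_{x'}}/dP_g=\mathbb E_Ze^W$, and orthonormality gives $\mathbb E_ZW=u^2$. From $|x|^2\le\|\Pi\|$ and (4), we get $|W|\le1$ and

$$\mathbb E_ZW^2\le u^2\,|x|^2\sup|\phi|^2\,|x'|^2\le u^2 .$$

Thus $\mathbb E_Ze^W\le1+2u^2$. The variable $u$ is a Rademacher sum with variance $\rho_1/h=\epsilon/n$. By (3),

$$1+\chi^2\big(\mathbb E_xP_{g_x}^{\otimes n},P_g^{\otimes n}\big)\le\mathbb Ee^{2nu^2}\le(1-4\epsilon)^{-1/2}.$$

The total variation distance is therefore at most $\sqrt\epsilon$, and the power under $P_g$ is at most $\alpha+\sqrt\epsilon$.

**Case 2: $(c\sum_{j>c}\lambda_j^2)^{1/2}>Lh$.** Choose a finite $j_0$ with $\lambda_{j_0}>0$ such that $V=\sum_{c<j\le j_0}\lambda_j^2$ satisfies $\sqrt{cV}\ge\max\{Lh,\Psi_c/2\}$. Then

$$V\ge L^2c\lambda_c^2,\qquad \lambda_1\le\sqrt{cV}. \tag{5}$$

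In the rest of this case, sums over $j$ run over $c<j\le j_0$. With independent $\xi_j\sim\mathcal N(0,I_c)$, put

$$\beta=\frac\epsilon n\sqrt{\frac cV},\qquad g=\sqrt\beta\sum_j\sqrt{\lambda_j}\,\phi_j\,\xi_j,\qquad \bar g=g\,\mathbf 1\{|g|\le1\}.$$

The alternative prior is the law of $\bar g$. The null prior is the law of $(I-vv^\top)\bar g$, where $v$ is independent and uniform on $\{\pm c^{-1/2}\}^c$.

*Truncation.* For each $z$, the vector $g(z)$ is isotropic Gaussian with coordinate variance at most $\beta\kappa\le\epsilon\kappa/(n\lambda_c)\le\epsilon/\sqrt n$. Also $c\le\kappa/\lambda_c\le\sqrt n$. With $a=\sqrt n/(4\epsilon)$, this gives $\mathbb Ee^{a|g(z)|^2}\le2^{c/2}\le e^{\sqrt n}$. Since $y\le e^{a(y-1)}$ for $y\ge1$,

$$\mathbb P(|g(z)|>1)\le\mathbb E|g(z)-\bar g(z)|^2\le\omega:=e^{\sqrt n-a}. \tag{6}$$

Truncation thus changes each of the two mixture laws of the data by at most $n\omega$ in total variation.

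*Strength.* Before truncation, $F=\beta\sum_j\lambda_j^2\xi_j\xi_j^\top$. For nonnegative weights $w_j$ and independent standard normal $\zeta_j$, Lemma 1 of [19] states that

$$\mathbb P\Big(\Big|\sum_jw_j(\zeta_j^2-1)\Big|>2|w|\sqrt y+2y\max_jw_j\Big)\le2e^{-y}.$$

Take $w_j=\lambda_j^2$ and $y=L^2c/100$. By (5), the deviation in this bound is at most $V/4$. The unit sphere has a $1/4$-net of size at most $9^c$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. Hence $F\succeq(\beta V/2)I$, except with probability at most $2\cdot9^ce^{-y}\le18e^{-L^2/100}$.

Truncation changes $B$ by at most $\sqrt{\lambda_1}\,\|g-\bar g\|_{L^2(P_Z)}$ in operator norm. By (5), (6) and Markov's inequality, this is at most $(\beta V/8)^{1/2}$, except with probability $8n\omega/\epsilon$. Outside these two events, the law $P_{\bar g}$ has

$$\mu\ge\beta V/8\ge\epsilon\Psi_c/(16n).$$

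*Distance between the mixtures.* Consider the untruncated priors and condition on $Z_1,\dots,Z_n$. Let $K_{il}=\beta\sum_j\lambda_j\phi_j(Z_i)\phi_j(Z_l)$, and let $\nu_i$ be the eigenvalues of $K$. Rotate the $n\times c$ matrix with rows $G_i^\top$ into an eigenbasis of $K$. Its rows become independent centered Gaussians. Their covariances are $(1+\nu_i)I$ under the alternative mixture, and $(1+\nu_i)I-\nu_ivv^\top$ under the null mixture given $v$.

Call the two densities $p$ and $p_v$. With $u=v^\top v'$, Gaussian integration gives

$$\int\frac{p_vp_{v'}}p=\prod_i\Big(1-\frac{\nu_i^2u^2}{(1+\nu_i)^2}\Big)^{-1/2}\le\prod_i(1+\nu_i^2u^2)^{1/2}\le e^{u^2\|K\|_2^2/2}.$$

Put $\zeta=\|K\|_2^2/c$. If $\zeta\le1/2$, then (3) bounds the conditional $\chi^2$ divergence by $(1-\zeta)^{-1/2}-1\le\zeta$. So the conditional total variation distance is always at most $\sqrt{2\zeta}$. Since $nV\ge n\lambda_c^2\ge\kappa^2$,

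$$\mathbb E\zeta\le\beta^2(n^2V+n\kappa^2)/c\le2\epsilon^2 .$$

The unconditional distance is therefore at most $2\epsilon$.

Combining the three steps, the infimum of the power over $\mu\ge\epsilon\Psi_c/(16n)$ is at most

$$\alpha+2\epsilon+2n\omega+8n\omega/\epsilon+18e^{-L^2/100}.$$

**Choice of constants.** We have $\sup_{n\ge1}n\omega/\epsilon\to0$ as $\epsilon\to0$. We can thus choose $L$ and $\epsilon$, depending only on $\gamma$, so that the power bounds in both cases are below $\alpha+\gamma$. The theorem holds with $a_\gamma=\epsilon/(3(1+L))$. ∎

### B.2 Proof of Lemma 1

Let $\hat\lambda_j$ be the ordered eigenvalues of $\hat\Sigma$. The Hoffman–Wielandt inequality gives $\sum_j(\hat\lambda_j-\lambda_j)^2\le\Delta^2$. Hence $\Psi_c(\hat\Sigma)\le\Psi_c+\sqrt{2c}\,\Delta$, and

$$\hat\Psi\le\Psi_c+(1+\sqrt2)\sqrt c\,\Delta\le n\bar\rho/(3t).$$

Put $H=(\hat\Sigma+\tau I)^{1/2}$, so that $Q=H^{-1/2}\Sigma H^{-1/2}$. Since $\tau\ge(c^{-1}\sum_{j>c}\hat\lambda_j^2)^{1/2}$,

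$$\|H^{-1/2}\hat\Sigma H^{-1/2}\|_2^2=\sum_j\frac{\hat\lambda_j^2}{\hat\lambda_j+\tau}\le\sum_{j\le c}\hat\lambda_j+\frac1\tau\sum_{j>c}\hat\lambda_j^2\le\hat\Psi .$$

Replacing $\hat\Sigma$ by $\Sigma$ in the middle factor adds at most $\Delta/\sqrt\tau\le\hat\Psi^{1/2}$ to the norm. This proves the bound on $Q$.

If $\mu>0$, write $B=UF^{1/2}$ with $U^*U=I_c$. Then

$$M^{-1}=F^{-1/2}(U^*H^{-1}U)^{-1}F^{-1/2}.$$

The Gram matrix of $(H^{1/2}U,H^{-1/2}U)$ is positive semidefinite, so its Schur complement gives $(U^*H^{-1}U)^{-1}\preceq U^*HU$. Therefore

$$\mu^2\|M^{-1}\|_2^2\le\|U^*HU\|_2^2\le\operatorname{tr}(U^*H^2U)\le\sum_{j\le c}\hat\lambda_j+c\tau\le2\hat\Psi .\qquad∎$$

### B.3 Proof of Lemma 2

Expand $\Phi(\hat b)$ by multilinearity. A term that uses one observation in two slots vanishes, because both slots contain multiples of the same $\psi(Z_i)$. Each remaining term uses distinct observations, and there are at most $(N+1)^p$ terms. Hence $\Phi(\hat b)$ is square integrable. The identity $\mathbb E[N(N-1)\cdots(N-s+1)]=m^s$ gives $\mathbb E\Phi(\hat b)=\Phi(b)$.

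We now use the Fock space isometry [17, Theorem 1.1]. It states that a square-integrable function $f$ of a Poisson process with intensity measure $\nu$ satisfies

$$\mathbb Ef^2=\sum_{s\ge0}\frac1{s!}\int\big(\mathbb E\nabla_{x_1}\cdots\nabla_{x_s}f\big)^2\,d\nu^{\otimes s},$$

where $\nabla_xf$ is the change in $f$ when the point $x$ is added. Here $f=\Phi(\hat b)$, and $\nu$ is $m$ times the law of $(Z,G)$.

For added points $x_l=(Z_l',G_l')$, the iterated difference keeps exactly the terms that use every added point. By the mean identity, applied to the remaining slots, its expectation is

$$m^{-s}\sum_{j_1,\dots,j_s\text{ distinct}}\Big(\prod_{l=1}^sG'_{lj_l}\Big)\,\Phi\big(b\text{ with slot }j_l\text{ replaced by }\psi(Z_l')\text{ for each }l\big).$$

Let the added points be independent copies of $(Z,G)$. Given $Z_1',\dots,Z_s'$, the second moment matrix of $G_1'\otimes\dots\otimes G_s'$ is a tensor product of positive semidefinite matrices bounded by $I$, so it is bounded by $I$. The conditional second moment of the sum is thus at most the sum of the squared values of $\Phi$. Each set of $s$ slots occurs in $s!$ orders. The term of order $s$ in the isometry is therefore at most $\sum_{|S|=s}\mathbb E\Phi(b^S)^2$. ∎

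### B.4 Proof of Lemma 3

We may delete the common vectors $u_j$, $j\in J\cap J'$, if we project every $w_i$ and $w_i'$ onto their orthogonal complement. This does not increase $\|Q_0\|_2$, and it leaves $\langle u_j,Q_0u_j\rangle$ unchanged for $j\in J\triangle J'$. So assume that $J\cap J'=\emptyset$.

Let $L_ux=u\wedge x$, and let $L_J$ be the product of the $L_{u_j}$ over $j\in J$. These operators satisfy $\|L_u\|\le|u|$ and $L_u^*L_v+L_vL_u^*=\langle u,v\rangle I$. Write $\mathbf w=w_1\wedge\dots\wedge w_s$, and define $\mathbf w'$ likewise. The inner product in the lemma equals

$$\pm\langle\mathbf w,\,L_{J'}L_J^*\mathbf w'\rangle .$$

The vector $L_J^*\mathbf w'$ has degree $s'-|J|=d$, and it vanishes if $d<0$.

Let $\Lambda$ act as $\bigwedge^pQ_0^{1/2}$ in each degree $p$. Expanding two determinants and using independence shows that $\mathbf w$ has second moment operator $s!\bigwedge^sQ_0$. The required expectation is therefore $s!\,s'!\,\|\Lambda L_{J'}L_J^*\Lambda\|_2^2$, with the operator restricted to degree $s'$.

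Now use $\Lambda L_u=L_{Q_0^{1/2}u}\Lambda$ and its adjoint to move both copies of $\Lambda$ to the middle, where they form $\bigwedge^dQ_0$. This gives

$$\|\Lambda L_{J'}L_J^*\Lambda\|_2^2\le\big\|{\textstyle\bigwedge^d}Q_0\big\|_2^2\prod_{j\in J\cup J'}|Q_0^{1/2}u_j|^2 .$$

The first factor is the $d$th elementary symmetric function of the squared eigenvalues of $Q_0$. It is at most $\|Q_0\|_2^{2d}/d!$. ∎

### B.5 Proof of Lemma 4

Rotate $\mathbb R^c$ so that $R=\operatorname{diag}(r_j)$. In $\mathcal H\oplus\mathbb R^c$, put

$$\hat b_j=\Big(m^{-1}\sum_{i\in\mathcal I_1}G_{ij}\psi(Z_i),\ \sqrt\eta\,e_j\Big),$$

where $e_j$ is the $j$th coordinate vector. Define $\hat b_j'$ from $\mathcal I_2$ in the same way. Then $(\hat M+\eta I)_{ij}=\langle\hat b_i,\hat b_j'\rangle$. The common means are $b_j=r_j^{-1/2}u_j$, with $u_1,\dots,u_c$ orthonormal.

Put $q=\|Q\|_2/m$ and $y_j=r_j\langle u_j,Qu_j\rangle/m$. The Cauchy–Schwarz inequality gives $\sum_jy_j\le\delta$.

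**(i)** Each minor of $\hat M+\eta I$ is alternating in the $\hat b_j$ and, separately, in the $\hat b_j'$. Applying Lemma 2 to the two independent samples in turn gives $\mathbb ED=1$ and $\mathbb EA=R$.

For $S,T\subset[c]$, define

$$w(S,T)=|S|!\,|T|!\prod_{j\in S\triangle T}y_j\prod_{j\in S\cap T}r_j^2 .$$

Grouping the pairs by $a=|S\setminus T|$ and $b=|T\setminus S|$ gives

$$\sum_{|S\cap T|=d}w(S,T)\le\sum_{a,b\ge0}(a+d)!\,(b+d)!\,\frac{\delta^{a+b}}{a!\,b!}\,\frac{\|R\|_2^{2d}}{d!}=\frac{d!\,\|R\|_2^{2d}}{(1-\delta)^{2d+2}}. \tag{7}$$

Apply the second moment bound of Lemma 2 to both samples. In the term of $\mathbb ED^2$ indexed by $(S,T)$, division by $\det(M+\eta I)^2=\prod_jr_j^{-2}$ leaves the factor $\prod_{j\in S}r_j\prod_{j\in T}r_j$. The remaining factor is covered by Lemma 3, with $J=S^c$, $J'=T^c$, $Q_0=Q/m$ and $d=|S\cap T|$. The term is thus at most

$$\Gamma(S,T):=w(S,T)\,q^{2d}/d! .$$

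By (7),

$$\mathbb ED^2\le\sum_{S,T}\Gamma(S,T)\le\sum_{d\ge0}\frac{\delta^{2d}}{(1-\delta)^{2d+2}}=\frac1{1-2\delta}. \tag{8}$$

Next consider the minor that omits row $i$ and column $l$. Let $S$ consist of $i$ and the replaced left slots, and let $T$ consist of $l$ and the replaced right slots. The normalization again leaves $\prod_{j\in S}r_j\prod_{j\in T}r_j$. Lemma 3 now applies with $s=|S|-1$ and $s'=|T|-1$, and with $|S\cap T|-1$ in place of $d$. When we sum over $i$ and $l$, each pair $(S,T)$ occurs $|S||T|$ times. Hence

$$\mathbb E\|A\|_2^2\le\sum_{d\ge1}\frac{q^{2d-2}}{(d-1)!}\sum_{|S\cap T|=d}w(S,T)\le\|R\|_2^2\sum_{d\ge1}\frac{d\,\delta^{2d-2}}{(1-\delta)^{2d+2}}=\frac{\|R\|_2^2}{(1-2\delta)^2}.$$

**(ii)** We may assume that $\delta\le1/200$. By (i) and Chebyshev's inequality, $|D-1|\le1/5$ and $\|A-R\|_2\le\|R\|_2/5$ hold except with probability

$$25\big\{(1-2\delta)^{-1}+(1-2\delta)^{-2}-2\big\}\le200\delta .$$

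On this event the inverse is $A/D$, and

$$\|A/D-R\|_2\le\big(\|A-R\|_2+|D-1|\,\|R\|_2\big)/D\le\|R\|_2/2 .$$

**(iii)** By Cramer's rule, $(\det\hat M)(\hat\theta-\theta)_j$ is the determinant obtained by replacing $\hat b_j'$ with $m^{-1}\sum_{l\in\mathcal I_2}\varphi_{\theta,l}\,\psi(Z_l)$. Assumption 1 allows us to use Lemma 2 with $\varphi_\theta$ in place of the $j$th coordinate of $G$. The new vector has mean zero, so only the terms with $j\in T$ remain. These are the same terms as in (8). Summing over $j$,

$$\mathbb E[D^2|\hat\theta-\theta|^2;\,D\ne0]\le\sum_{S,T}|T|\,\Gamma(S,T)\le\sum_{S,T}2^{|S|+|T|}\Gamma(S,T)-1 .$$

Multiplication by $2^{|S|+|T|}$ amounts to doubling every $r_j$ and $y_j$. By (8), the right side is at most $(1-4\delta)^{-1}-1\le5\delta$. ∎

### B.6 Proof of Lemma 5

Write $\hat R=(\hat M+\eta I)^{-1}=R+\Xi$, where $\|\Xi\|_2\le\|R\|_2/2$. Then $\hat R=\hat M^{-1}(I-\eta R-\eta\Xi)$. Since $M\succeq0$, we have $0\preceq\eta R\preceq I$. Therefore

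$$\tfrac12\|R\|_2^2\le\operatorname{tr}(\hat RR)=\operatorname{tr}\big(\hat M^{-1}\{(I-\eta R)R-\Xi\,\eta R\}\big)\le\tfrac32\|\hat M^{-1}\|_2\|R\|_2 .\qquad∎$$

### B.7 Proofs of Theorems 2 and 3

We have $\mathbb E\|\hat\Sigma-\Sigma\|_2^2\le2\kappa^2/n$. Thus the hypothesis of Lemma 1 fails with probability at most $\alpha/2$. Condition on a pilot sample for which it holds, and define

$$C_\eta=\frac{n}{\hat\Psi^{1/2}\,\|(M+\eta I)^{-1}\|_2},$$

with $C_0=0$ if $M$ is singular. This function is continuous on $[0,\infty)$ and increases to infinity. By Lemma 1, the quantity $\delta$ of Lemma 4 is at most $16/C_\eta$.

**Level and coverage.** If the observations run out, the test accepts and $\hat\Theta=\mathbb R^c$. It is therefore enough to work with the extended sample.

Suppose first that $C_0\le t/3$, which includes the case $\mu=0$. Choose $\eta\ge0$ with $C_\eta=t/3$. Then (2) fails with probability at most $200\cdot48/t=0.48\alpha$. When (2) holds, Lemma 5 gives $\mathrm{SRIC}\le3C_\eta=t$. So the test accepts and $\hat\Theta=\mathbb R^c$. This proves the level bound, and coverage in this case.

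Suppose next that $C_0>t/3$, and apply Lemma 4 with $\eta=0$. Except with probability $0.48\alpha$, we have $D\ge4/5$ and $\mathrm{SRIC}\le2C_0$. By part (iii) and Markov's inequality, $D^2|\hat\theta-\theta|^2\le250\delta/\alpha$ except with probability $0.02\alpha$. On these events,

$$|\hat\theta-\theta|^2\le\frac{6250}{\alpha C_0}\le\frac{12500}{\alpha\,\mathrm{SRIC}}\le\frac t{\mathrm{SRIC}} .$$

Including the pilot event, the total failure probability is at most $\alpha$.

**Power and radius.** Let $\mu\ge\bar\rho$. Lemma 1 gives

$$C_0\ge\frac{n\mu}{\sqrt2\,\hat\Psi}\ge\frac{2t\mu}{\bar\rho}.$$

For $\eta=0$, inequality (2) thus fails with probability at most $1600/t=0.08\alpha$. When it holds, $\mathrm{SRIC}\ge\frac23C_0>t\mu/\bar\rho\ge t$. The test then rejects, and the radius is at most $(\bar\rho/\mu)^{1/2}$.

It remains to bound the chance that the observations run out. By (1), $\bar\rho\le\mu\le\Psi_c$, so $n\ge3t$. Chebyshev's inequality gives $\mathbb P(N_1+N_2>n/2)\le4/n\le\alpha/4$. The three failure probabilities sum to less than $\alpha$. ∎

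### B.8 Proof of Proposition 1

By scaling, take $\sigma^2=3$. Use the law $P_g$ with $g=\Pi\phi$ from Case 1 of Appendix B.1, with $\rho_n$ in place of $\rho_1$. Then $g\to0$ uniformly, and $\mathbb E\operatorname{tr}\hat F\le c\rho_n+3c\kappa/n$. Since $0\le\hat\mu\le\operatorname{tr}\hat F$, we get $n\hat\mu^2\to0$ in probability.

The variance $\hat\Lambda$ is a polynomial in $\hat v$ whose coefficients are formed from V-statistics. By the law of large numbers, these converge to their values at $g=0$. Hence $\hat\Lambda\to\mathbb Ek(Z,Z')^2>0$ in probability, uniformly over unit vectors $\hat v$. The ITC therefore tends to zero in probability. The same argument applies to half samples. ∎

### B.9 Proof of Theorem 4

Put $K=\operatorname{diag}(1,1/c,\dots,1/c)$. For a fixed $c\times c$ matrix $\Pi$, take the law $P_g$ with $g(z)=n^{-1/2}\Pi^\top z$. It belongs to $\mathcal P(P_Z)$ for large $n$, and $F=\Pi^\top K\Pi/n$.

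By the central limit theorem, $n\hat F$ converges in law to $X^\top X$, where $X=K^{1/2}(\Pi+W)$ and $W$ has independent standard normal entries. Deleting the terms $i=l$ shifts this limit by $-(\operatorname{tr}K)I$, which can be absorbed in the critical value. So we may assume that $n\hat\mu$ converges in law to $s_{\min}(X)^2$, the squared smallest singular value of $X$.

**The critical value.** Take $\Pi=\operatorname{diag}(0,s,\dots,s)$, which gives a null law. As $s\to\infty$, block inversion shows that $X^{-1}\to\operatorname{diag}(W_{11}^{-1},0,\dots,0)$ almost surely. Hence $s_{\min}(X)^2\to W_{11}^2$. The level condition therefore forces $\liminf_nt_{n,c}$ to be at least the $(1-\alpha)$-quantile of $\chi_1^2$. This quantile is positive and does not depend on $c$.

**The alternative.** Take $\Pi=\sqrt{r_c}\,K^{-1/2}$, so that $\mu=r_c/n$. Then

$$X=\begin{pmatrix}\sqrt{r_c}+W_{11}&y^\top\\ w/\sqrt c&X_0\end{pmatrix},\qquad X_0=\sqrt{r_c}\,I+W_0/\sqrt c ,$$

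where $y$, $w$ and $W_0$ are independent and have standard normal entries. Since $\|W_0\|=O_P(\sqrt c)$ and $r_c\to\infty$, we have $\|X_0\|\le2\sqrt{r_c}$ and $\|X_0^{-1}\|\le1$ with probability tending to one. Moreover,

$$(1,\,-y^\top X_0^{-1})\,X=(a,\,0),\qquad a=\sqrt{r_c}+W_{11}-y^\top X_0^{-1}w/\sqrt c .$$

On the event above, $\mathbb E[a^2\mid W_0]\le r_c+2$. Since $|y|^2/c\to1$ in probability,

$$s_{\min}(X)\le\frac{|a|\,\|X_0\|}{|y|}=O_P\Big(\frac{r_c}{\sqrt c}\Big)=o_P(1).$$

Together with the bound on the critical value, this proves the theorem. ∎
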